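\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RBM}{\operatorname{RBM}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\dist}{\operatorname{dist}}

\title{Minimal Size of Restricted Boltzmann Machines for\\ Mixtures of Products with Disjoint Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mont\'ufar, Rauh and Ay showed that a Restricted Boltzmann Machine (RBM) with $n$ visible and $k-1$ hidden units represents all mixtures of $k$ product distributions with disjoint supports. Their dimension count shows that $k-1$ is optimal for $k$ up to about $n/\log n$. We prove that it is exactly optimal for all $k\le 2^{\lfloor n/3\rfloor-1}$. For the partition of the cube into $2^r$ parallel faces the exponent $1/3$ is sharp: if $n$ is large and $r\ge n/3+2$, then fewer units suffice. For this partition we determine the minimal number of hidden units asymptotically. It is $(1+o(1))\,2^r\min\{1,\,2(n-r)/(n+r)\}$ as $r$ and $n-r$ tend to infinity.
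\end{abstract}

\section{Introduction}

A Restricted Boltzmann Machine (RBM)~\cite{Smolensky} is a network of $n$ visible and $m$ hidden binary units in which every interaction joins a visible unit to a hidden one. Its visible distributions are
\begin{equation}\label{eq:rbm}
q(v)=\frac1Z\sum_{h\in\{0,1\}^m}\exp\Big(\ell_0(v)+\sum_{j=1}^m h_j\ell_j(v)\Big),\qquad v\in\{0,1\}^n,
\end{equation}
where $\ell_0,\dots,\ell_m$ are arbitrary real affine functions and $Z$ normalizes the sum. We write $\RBM_{n,m}$ for the closure of the set of these distributions.

Extending~\cite{LeRoux,MA}, Mont\'ufar, Rauh and Ay~\cite[Theorem~4.1]{MRA} proved that $\RBM_{n,k-1}$ contains every mixture of $k$ product distributions supported on disjoint faces of the $n$-cube. Their bounds on the approximation error rest on this inclusion. By comparing dimensions they also found that no hidden unit can be spared when $k$ is a power of two with $k^k\le 2^{n+1}$. This covers $k$ up to about $n/\log n$.

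For very large $k$ hidden units can be spared. At $k=2^{n-1}$ the mixtures fill the probability simplex, and Mont\'ufar and Rauh~\cite{MR} showed that $O(2^n\log(n)/n)$ units suffice for this. For the partition into $k=2^r$ parallel faces, their method saves nothing when $r\le n/2$; see Section~\ref{sec:mixtures}. A related problem, the representation of all deterministic maps from $r$ bits to $n-r$ bits by a conditional RBM, is treated in~\cite[Theorem~21]{MAG}, with a lower bound of order $2^{r/2}$. Further results are surveyed in~\cite{Review}.

The range between these two extremes raises two questions:
\begin{itemize}
\item Up to which $k$ does every additional mixture component cost a whole hidden unit?
\item Beyond that point, does the cost fall to the value suggested by counting parameters?
\end{itemize}

We answer both questions for partitions into parallel faces. The transition occurs at $k=2^{n/3}$, up to a constant factor. For $k=2^{\alpha n}$ with $1/3\le\alpha<1$, the cost per component tends to $2(1-\alpha)/(1+\alpha)$, whereas counting parameters gives $1-\alpha$. The lower bounds make no assumption on the weights.

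Section~\ref{sec:size} describes what can prevent an RBM from containing a model. Section~\ref{sec:classes} defines the models and translates the problem into linear algebra. The lower bounds are proved in Section~\ref{sec:lower}, and the matching constructions are given in Section~\ref{sec:upper}.

\section{Size of a Representation}\label{sec:size}

Taking logarithms in~\eqref{eq:rbm} gives
\begin{equation}\label{eq:softplus}
\ln q=\ell_0-\ln Z+\sum_{j=1}^m\ln(1+e^{\ell_j}).
\end{equation}
Write $\ell_+=\max\{\ell,0\}$. The difference $\ln(1+e^\ell)-\ell_+$ lies between $0$ and $\ln 2$, and it tends to $0$ as $|\ell|\to\infty$. Hence an RBM with large weights behaves like a sum of rectified linear units. This is the tropical model of Cueto, Morton and Sturmfels~\cite{CMS}. In that model, a small change of $\ell_j$ adds an affine multiple of the threshold function $\one[\ell_j>0]$, provided $\ell_j$ has no zero on the cube.

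Suppose that we want $\RBM_{n,m}$ to contain an exponential family. There are three obstacles:
\begin{enumerate}
\item The dimension of the family cannot exceed the number of parameters, $(m+1)(n+1)-1$.
\item The affine multiples of $1$ and of $m$ threshold functions must span a space that contains the sufficient statistics. Multiples that leave the space of sufficient statistics are wasted, unless the unwanted terms cancel.
\item All terms of the sum in~\eqref{eq:softplus} have a positive sign, and their large values must be compensated.
\end{enumerate}
For our families the second obstacle decides the answer. We remove the third one at negligible cost by making the constructions symmetric.

Throughout, $\log$ is the binary logarithm, $\dist$ is the Hamming distance, $|x|$ is the Hamming weight, and $\delta_x$ is the indicator function of a point $x$. For linear spaces of functions $U$ and $V$, we write $UV$ for the span of all pointwise products.

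\section{Model Classes}\label{sec:classes}

\subsection{Mixtures of products on parallel faces}\label{sec:mixtures}

Let $n=r+s$ with $r,s\ge1$, and write visible states as $(x,y)\in\{0,1\}^r\times\{0,1\}^s$. For a non-empty set $K\subseteq\{0,1\}^r$, let $\Mcal_{K,s}$ consist of all mixtures of $|K|$ product distributions, one on each of the faces $\{x\}\times\{0,1\}^s$, $x\in K$. For $K=\{0,1\}^r$ we write $\Mcal_{r,s}$. This is the model in which $x$ has an arbitrary distribution and $y_1,\dots,y_s$ are conditionally independent given $x$. We study
\[
m(r,s):=\min\{m:\Mcal_{r,s}\subseteq\RBM_{r+s,m}\}.
\]
Since $\dim\Mcal_{r,s}=2^r(s+1)-1$, the parameter count and~\cite[Theorem~4.1]{MRA} give
\begin{equation}\label{eq:known}
\frac{s+1}{n+1}\,2^r\le m(r,s)+1\le 2^r .
\end{equation}
These bounds determine $m(r,s)$ only if $r2^r\le n$.

The construction of~\cite[Theorem~8]{MR} assigns to each hidden unit a pair of interactions or a star $\{B\cup\{j\}:j\in B'\}$. The model $\Mcal_{r,s}$ has $s(2^r-1)$ interactions involving both $x$ and $y$, and a star contains at most $\max\{r,s\}$ of them. So for $s\ge r$ that construction does not improve~\eqref{eq:known}.

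We use the following spaces of real functions. On $K\times\{0,1\}^s$, let $Y$ be the span of $y_1,\dots,y_s$, and let $Q_d$ consist of the functions that have degree at most $d$ in $y$ for each fixed $x$. Then $\Mcal_{K,s}$ is the closure of the exponential family $\{e^g/\sum e^g:g\in Q_1\}$. Let $P_d$ be the space of functions of degree at most $d$ on the whole cube $\{0,1\}^r$, and put
\[
p_d:=\dim P_d=\sum_{i=0}^d\binom ri .
\]
The elements of $P_d$ act by multiplication on functions on $K\times\{0,1\}^s$. The space $\Aff$ of affine functions is spanned by $Y$ and the restrictions of the elements of $P_1$. We have
\[
P_dP_1=P_{d+1},\qquad Q_dP_1=Q_d,\qquad Q_dY\subseteq Q_{d+1}.
\]

\subsection{Spaces generated by threshold functions}

The first lemma is a necessary condition for representing $\Mcal_{K,s}$.

\begin{lemma}\label{lem:necessary}
If $\Mcal_{K,s}\subseteq\RBM_{n,m}$, then there is a space $\Sigma$ of functions on $K\times\{0,1\}^s$ with $\dim\Sigma\le m+1$ and $Q_1\subseteq\Sigma\,\Aff$.
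\end{lemma}

\begin{proof}
Let $S=K\times\{0,1\}^s$. Let $\mathcal U$ be the union of the finitely many spaces $\Aff+\sigma_1\Aff+\dots+\sigma_m\Aff$ with $\sigma_j\colon S\to\{0,1\}$. Fix $g\in Q_1$ and $N>0$. The distribution $p$ that is proportional to $e^{Ng}$ on $S$ and vanishes elsewhere lies in $\Mcal_{K,s}$. Hence some $q$ of the form~\eqref{eq:rbm} satisfies $|\ln p-\ln q|\le1$ on $S$. By~\eqref{eq:softplus}, the distance from $g$ to $\mathcal U$ in the maximum norm is at most $(1+m\ln2)/N$. Since $N$ is arbitrary and $\mathcal U$ is closed, $g\in\mathcal U$. A real vector space is not a finite union of proper subspaces, so one of the spaces forming $\mathcal U$ contains $Q_1$.
\end{proof}

For a converse, let $K=\{0,1\}^r$. Call an affine function \emph{admissible} if it has no zero on $\{0,1\}^n$ and involves at most one of the variables $y_i$. For a finite set $\Lcal$ of admissible functions put
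\[
\Lambda(\Lcal):=\sum_{\ell\in\Lcal}\one[\ell>0]\,\Aff .
\]

\begin{lemma}\label{lem:sufficient}
Let $G$ be a subgroup of $\F_2^r$ of index $I$. Let $\Lcal$ be a finite set of admissible functions that is invariant under the substitutions $x\mapsto x\oplus c$, $c\in G$. If $Q_1\subseteq\Lambda(\Lcal)$, then
\[
m(r,s)\le|\Lcal|+2n(s+1)I .
\]
\end{lemma}

\begin{proof}
Let $F=\sum_{\ell\in\Lcal}\ell_+$. Each summand involves at most one $y_i$, so there is a unique expansion $F=F_0(x)+\sum_{i=1}^sF_i(x)(-1)^{y_i}$. Each $F_i$ is $G$-invariant, and hence a linear combination of the $I$ characters of $\F_2^r/G$. Thus $-F$ is a linear combination of at most $(s+1)I$ parity functions. By Lemma~\ref{lem:parity} in the Appendix,
\[
-F=\lambda_0+\sum_{j=1}^{m'}(\lambda_j)_+,\qquad m'\le2n(s+1)I,
\]
where all $\lambda_j$ are affine and $\lambda_1,\dots,\lambda_{m'}$ have no zeros on the cube.

Let $g\in Q_1$, and write $g=\sum_{\ell\in\Lcal}\one[\ell>0]\,g_\ell$ with $g_\ell$ affine. For large $N$ the function $N\ell+g_\ell$ has the same sign as $\ell$ everywhere, and so
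\[
g=N\lambda_0+\sum_{\ell\in\Lcal}(N\ell+g_\ell)_++\sum_{j=1}^{m'}(N\lambda_j)_+ .
\]
As $N\to\infty$, every argument of $(\cdot)_+$ tends to $\pm\infty$ at every point. Replacing $(\cdot)_+$ by $\ln(1+\exp(\cdot))$ therefore gives functions that converge to $g$. Hence $e^g/\sum e^g$ lies in the closed set $\RBM_{n,|\Lcal|+m'}$.
\end{proof}

\section{Mixtures that small RBMs cannot represent}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $K\subseteq\{0,1\}^r$ have $k\ge1$ elements, and suppose that $\Mcal_{K,s}\subseteq\RBM_{r+s,m}$.
\begin{itemize}
\item[(i)] If $s\ge2r+3$, then $m+1\ge k$.
\item[(ii)] In all cases, $\displaystyle m+1\ge\frac{2s'}{2r+s'+3}\,k$, where $s'=\min\{s,2r+1\}$.
\end{itemize}
\end{theorem}

Taking $r=\lfloor n/3\rfloor-1$ shows that the inclusion of~\cite{MRA} cannot be improved by a single unit in an exponentially large range:

\begin{corollary}\label{cor:exact}
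Let $1\le k\le2^{\lfloor n/3\rfloor-1}$. Then $\RBM_{n,m}$ contains all mixtures of $k$ product distributions with disjoint supports if and only if $m\ge k-1$. Moreover, $m(r,s)=2^r-1$ whenever $s\ge2r+3$.
\end{corollary}

For $s=2r+3$ and large $r$, the smallest RBM containing $\Mcal_{r,s}$ thus has about $\frac32\dim\Mcal_{r,s}$ parameters.

The idea of the proof is the following. If $\dim\Sigma<k$, then $\Sigma Y$ is too small to supply all terms that are linear in $y$. The missing terms must come from $\Sigma P_1$, so some elements of $\Sigma$ depend on $y$. Multiplying these by $Y$ creates terms of degree two, which are either wasted or cancelled with the help of elements of still higher degree. We account for this in all degrees at once by multiplying with polynomials in $x$. Counting dimensions after such a multiplication is in the spirit of Macaulay's growth bound~\cite{Macaulay} and of the method of shifted partial derivatives~\cite{Kayal}.

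\begin{lemma}\label{lem:counts}
Let $\Sigma$ be a space of functions on $K\times\{0,1\}^s$ with $Q_1\subseteq\Sigma\,\Aff$. Put $M=\dim\Sigma$ and $k=|K|$. There are integers $0\le a_d\le b_d$, $1\le d\le s$, such that
\begin{gather}
b_1=ks,\qquad b_{d+1}\ge\frac{s-d}{d+1}\,a_d\quad(1\le d<s),\label{eq:shadow}\\
\sum_{d=1}^s\frac{a_d}{p_d}\le M,\label{eq:x}\\
\sum_{d=1}^s\frac{b_d-a_d}{p_{d-1}}\le sM.\label{eq:y}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:counts}]
We use the elementary growth estimates of Lemma~\ref{lem:growth} in the Appendix. For $d\ge1$ define
\begin{align*}
A_d&=\Sigma P_d+Q_{d-1},& a_d&=\dim\big((A_d\cap Q_d)/Q_{d-1}\big),\\
B_d&=A_d+\Sigma YP_{d-1},& b_d&=\dim\big((B_d\cap Q_d)/Q_{d-1}\big).
\end{align*}
Clearly $a_d\le b_d$. By assumption $B_1\supseteq Q_1$, so $b_1=\dim(Q_1/Q_0)=ks$. Moreover $(A_d\cap Q_d)Y\subseteq B_{d+1}\cap Q_{d+1}$, so Lemma~\ref{lem:growth}(b) gives the rest of~\eqref{eq:shadow}.

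Let $\mu$ denote the linear map that sends a tensor product of functions to their pointwise product. For $d\ge1$ put
\[
R_d=\{\varphi\in\Sigma\otimes P_d:\mu\varphi\in Q_{d-1}\},\qquad
R_d'=\{\varphi\in\Sigma\otimes P_d:\mu\varphi\in Q_d\}.
\]
Since $A_d\cap Q_d=(\Sigma P_d\cap Q_d)+Q_{d-1}$, we have $\dim(R_d'/R_d)=a_d$. Since $Q_dP_1=Q_d$, we have $R_d'P_1\subseteq R_{d+1}$. Lemma~\ref{lem:growth}(c) with $U=\Sigma$ gives~\eqref{eq:x}.

Similarly, for $d\ge1$ put
\begin{align*}
S_{d-1}&=\{\varphi\in\Sigma\otimes Y\otimes P_{d-1}:\mu\varphi\in A_d\},\\
S_{d-1}'&=\{\varphi\in\Sigma\otimes Y\otimes P_{d-1}:\mu\varphi\in A_d+Q_d\}.
\end{align*}
The map $\mu$ identifies $(\Sigma\otimes Y\otimes P_{d-1})/S_{d-1}$ with $B_d/A_d$. It carries $S_{d-1}'/S_{d-1}$ onto
\[
\frac{B_d\cap(A_d+Q_d)}{A_d}=\frac{A_d+(B_d\cap Q_d)}{A_d}\cong\frac{B_d\cap Q_d}{A_d\cap Q_d},
\]
which has dimension $b_d-a_d$. Since $(A_d+Q_d)P_1=A_{d+1}$, we have $S_{d-1}'P_1\subseteq S_d$. Lemma~\ref{lem:growth}(c) with $U=\Sigma\otimes Y$ gives~\eqref{eq:y}.
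\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\Sigma$ from Lemma~\ref{lem:necessary}. Restricting all functions to $y_s=0$ preserves the inclusion $Q_1\subseteq\Sigma\,\Aff$ and does not increase $\dim\Sigma$. So we may assume $s=2r+3$ in (i) and $s\le2r+1$ in (ii). Apply Lemma~\ref{lem:counts}, where $M\le m+1$.

(i) Put $c_d=\binom sd/(sp_{d-1})$, so that $c_1=1$. For $1\le d\le r$, Lemma~\ref{lem:growth}(a) gives
\[
\frac{c_{d+1}}{c_d}\ge\frac{2r+3-d}{d+1}\cdot\frac d{r+1}=1+\frac{(d-1)(r+1-d)}{(d+1)(r+1)}\ge1 .
\]
Hence $c_d\ge1$ for $d\le r+1$. By~\eqref{eq:shadow} we have $b_1/\binom s1=k$ and $b_{d+1}/\binom s{d+1}\ge a_d/\binom sd$. For $1\le e\le r+1$, inequality~\eqref{eq:y} therefore implies
\[
M\ge\sum_{d=1}^ec_d\,\frac{b_d-a_d}{\binom sd}\ge\sum_{d=1}^e\frac{b_d-a_d}{\binom sd}\ge k-\frac{a_e}{\binom se}.
\]
Suppose that $M\le k-1$. Then $a_e\ge\binom se$ for all these $e$. Since $p_e\le2^r$, inequality~\eqref{eq:x} gives
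\[
M\ge2^{-r}\sum_{e=1}^{r+1}\binom{2r+3}e=2^{-r}(2^{2r+2}-1)>2^r\ge k,
\]
a contradiction.

(ii) Put $\tau=(2r+3-s)/2>0$. Add $\tau$ times~\eqref{eq:x} to~\eqref{eq:y} and insert~\eqref{eq:shadow}. The result is
\[
(s+\tau)M\ge ks+\sum_{d=1}^s\frac{a_d}{p_d}\Big(\tau+\frac{s-d}{d+1}-\frac{p_d}{p_{d-1}}\Big).
\]
For $1\le d\le s\le2r+1$ we have
\[
\tau+\frac{s-d}{d+1}=\frac{2r+2}{d+1}+(2r+1-s)\Big(\frac12-\frac1{d+1}\Big)\ge\frac{2r+2}{d+1}\ge\max\Big\{1,\frac{r+1}d\Big\}.
\]
By Lemma~\ref{lem:growth}(a), every term of the sum is non-negative. Thus $M\ge ks/(s+\tau)=2sk/(2r+s+3)$.
\end{proof}

\section{Minimal Number of Hidden Units}\label{sec:upper}

Both the location $s\approx2r$ of the transition and the factor $2s/(2r+s)$ in Theorem~\ref{thm:lower} are correct.

\begin{theorem}\label{thm:upper}
The following upper bounds hold.
\begin{itemize}
\item[(i)] If $r$ is sufficiently large and $1\le s\le2r-6$, then $m(r,s)\le2^r-2^{r-3\sqrt r}<2^r-1$.
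\item[(ii)] If $s\to\infty$ and $s\le2r$, then $\displaystyle m(r,s)\le(1+o(1))\,\frac{2s}{2r+s}\,2^r$.
\end{itemize}
\end{theorem}

In terms of $n$, the equality $m(r,n-r)=2^r-1$ holds for $r\le n/3-1$, and for large $n$ it fails for $r\ge n/3+2$. Combining Theorem~\ref{thm:lower}(ii), Theorem~\ref{thm:upper}(ii) and the upper bound in~\eqref{eq:known} gives:

\begin{corollary}\label{cor:law}
As $r$ and $s$ tend to infinity, at any relative rate,
\[
m(r,s)=(1+o(1))\,2^r\min\Big\{1,\frac{2s}{2r+s}\Big\}.
\]
\end{corollary}

The table compares the limiting number of hidden units per mixture component with~\eqref{eq:known}.
\[
\begin{array}{l|cccc}
r/n&1/4&1/3&1/2&3/4\\\hline
\text{parameter count}&3/4&2/3&1/2&1/4\\
\text{Corollary~\ref{cor:law}}&1&1&2/3&2/7\\
\text{construction of~\cite{MRA}}&1&1&1&1
\end{array}
\]

The constructions use groups of $s$ threshold functions $\sigma_i=\tau_i(x)+f(x)y_i$ with a common $f$. Their multiples by functions of $x$ serve faces in the support of $f$. In the combinations $\sigma_iy_j-\sigma_jy_i$ the quadratic terms cancel, and what remains serves further faces. In this way two groups, with $2s$ units in total, serve about $2r+s$ faces.

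To make this precise, write $x=(x',z)$ with $z\in\{0,1\}^t$. Fix an integer-valued affine function $u=u(x')$, called the \emph{level}. For $z_0\in\{0,1\}^t$ and integers $j<J$, put $\theta=j-1/\sqrt2$ and
\[
\psi(x)=u-\theta-(J-\theta)\dist(z,z_0).
\]
This function is affine. Since $\theta$ is irrational, the indicator function of its zero set is
\[
f_{z_0,J}:=\one[u=J,\ \dist(z,z_0)=1],
\]
which does not depend on $j$. At points of level $u<J$ we have $\psi>0$ if and only if $z=z_0$ and $u\ge j$. Let $\varepsilon$ be half the smallest non-zero value of $|\psi|$, and define $\ell_{z_0,J,j,i}=\psi+\varepsilon(2y_i-1)$. This function is admissible, and
\begin{equation}\label{eq:sigma}
\one[\ell_{z_0,J,j,i}>0]=\one[\psi>0]+f_{z_0,J}\,y_i .
\end{equation}
The \emph{cell} with center $z_0$, base level $j_0$ and top levels $J,J'>j_0+s$ consists of the $2s$ functions
\[
\ell_{z_0,\,J,\,j_0+i-1,\,i}\quad\text{and}\quad\ell_{z_0,\,J',\,j_0+i,\,i},\qquad i=1,\dots,s.
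\]
A translation of $z$ moves the center of a cell and keeps its levels.

Given $\Lcal$, call a function $\varphi(x)$ \emph{available} if $\varphi y_i\in\Lambda(\Lcal)$ for all $i$. Call a point $x$ available if $\delta_x$ is. The available functions form a linear space, which contains $\one[\ell>0]$ whenever $\ell\in\Lcal$ depends only on $x$. If $Q_0\subseteq\Lambda(\Lcal)$ and all points are available, then $Q_1\subseteq\Lambda(\Lcal)$.

\begin{lemma}\label{lem:cell}
Suppose that $Q_0\subseteq\Lambda(\Lcal)$ and that $\Lcal$ contains the cell above. Let $H$ be an integer with $j_0+s<H\le\min\{J,J'\}$.
\begin{itemize}
\item[(a)] For every $g\in P_1$, the functions $f_{z_0,J}\,g$ and $f_{z_0,J'}\,g$ are available.
\item[(b)] If all points of level at least $H$ are available, then $\one[z=z_0,\ j\le u<H]$ is available for $j=j_0,\dots,j_0+s$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
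By~\eqref{eq:sigma}, the first half of the cell has threshold functions $\sigma_i=\tau_i+fy_i$, where $\tau_i\in Q_0$ and $f=f_{z_0,J}$. Hence $fgy_i=\sigma_ig-\tau_ig\in\Lambda(\Lcal)$. The same applies to the second half, which proves (a).

For (b), put $T_l=\one[z=z_0,\ j_0+l-1\le u<H]$ for $1\le l\le s+1$. The function $\tau_i-T_i$ vanishes below level $H$, so it is available. We have
\[
\sigma_iy_j-\sigma_jy_i=\tau_iy_j-\tau_jy_i,\qquad\sigma_iy_i=\tau_iy_i+fy_i .
\]
These identities and their analogues for the second half give, modulo $\Lambda(\Lcal)$ and for $1\le i,j\le s$,
\[
T_iy_j\equiv T_jy_i,\qquad T_iy_i\equiv0,\qquad T_{i+1}y_j\equiv T_{j+1}y_i,\qquad T_{i+1}y_i\equiv0 .
\]
We show $T_ly_j\equiv0$ by induction on $|l-j-\frac12|$. The cases $l=j$ and $l=j+1$ are listed above. If $l<j$, use $T_ly_j\equiv T_jy_l$. If $l>j+1$, use $T_ly_j\equiv T_{j+1}y_{l-1}$. Each step lowers $|l-j-\frac12|$ by one.
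\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
Let $w=\lceil\sqrt{2r}\,\rceil$ and $t=r-2w-1$. Write $x'=(x_0,x^{(1)},x^{(2)})$ with $x_0\in\{0,1\}$ and $x^{(1)},x^{(2)}\in\{0,1\}^w$, and put
\[
u=(w+1)|x^{(1)}|+|x^{(2)}|-(w+1)^2x_0 .
\]
For $x_0=1$ the level is negative. For $x_0=0$ it takes all values from $0$ to $(w+1)^2-1$, and it determines $|x^{(1)}|$ and $|x^{(2)}|$. Let $C\subseteq\F_2^t$ be the kernel of a matrix with $t$ distinct non-zero columns of length $\lceil\log(t+1)\rceil$. This shortened Hamming code has minimum distance at least $3$ and index at most $2t$.

\emph{The units.} For each $z_0\in C$, include in $\Lcal$ the cell with center $z_0$, base level $0$ and top levels $J=w^2$ and $J'=w^2+1$. These two levels correspond to $(|x^{(1)}|,|x^{(2)}|)=(w-1,1)$ and $(w-1,2)$. Hence the support of each of $f_{z_0,J}$ and $f_{z_0,J'}$ has an affine hull of dimension $2(w-1)+(t-1)=r-4$. These $2|C|$ supports are pairwise disjoint.

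For $z_0=0$, choose $r-3$ affinely independent points in each of the two supports, and one point $(x',0)$ on each of the levels $0,\dots,s$. Let $\Omega$ be the set of all translates of these points by $\{0\}\times C$. Then $|\Omega|=(2r+s-5)|C|$, and $x_0=0$ on $\Omega$.

For each $\xi\in\{0,1\}^r\setminus\Omega$, include one more function in $\Lcal$. In general this is $\frac12-\dist(x,\xi)$, with threshold function $\delta_\xi$. If $\xi$ arises from some $\omega\in\Omega$ by flipping $x_0$, we omit the coordinate $x_0$ from the distance, so that the threshold function is $\delta_\xi+\delta_\omega$. The set $\Lcal$ is invariant under $\{0\}\times C$, a subgroup of index $2^{O(\sqrt r)}$.

\emph{The span.} Both $\delta_\xi$ and $\delta_\omega$ are affine multiples of $\delta_\xi+\delta_\omega$. Hence $Q_0\subseteq\Lambda(\Lcal)$. All points outside $\Omega$ with $x_0=0$ are available.

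The support of $f_{z_0,J}$ meets $\Omega$ in an affinely independent set, on which an affine function can take arbitrary values. The same holds for $J'$. By Lemma~\ref{lem:cell}(a), the points of $\Omega$ on the levels $J$ and $J'$ are therefore available. Now all points of level at least $H=s+1$ are available.

By Lemma~\ref{lem:cell}(b) and taking differences, $\one[z=z_0,\ u=j]$ is available for $z_0\in C$ and $0\le j\le s$. Its support contains exactly one point of $\Omega$, and its other points are available. So all points of $\Omega$ are available. Subtracting $\delta_\omega$ from $\delta_\xi+\delta_\omega$ gives the remaining points. Thus $Q_1\subseteq\Lambda(\Lcal)$.

\emph{The count.} Since $s\le2r-6$,
\[
|\Lcal|\le2^r-(2r+s-5)|C|+2s|C|\le2^r-|C| .
\]
Lemma~\ref{lem:sufficient} gives $m(r,s)\le2^r-2^t/(2t)+2^{O(\sqrt r)}$. The claim follows because $t\ge r-2\sqrt{2r}-3$ and $2\sqrt2<3$.
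\end{proof}

For the second part the cells have to serve almost all faces, with little overlap. We use the theorem of Kabatiansky and Panchenko~\cite{KP}: as $\nu\to\infty$, there are sets $D\subseteq\F_2^\nu$ of size $(1+o(1))2^\nu/(\nu+1)$ such that every point is within distance one of $D$. To obtain symmetry we lift a short code along a linear map, as in the matrix method of~\cite{BL}. The use of Hamming balls to span $Q_0$ follows~\cite{CMS}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
Let $c=\lceil3\sqrt r\,\rceil$ and $t=r-c$. Let $u\in\{0,\dots,2^c-1\}$ be the number with binary digits $x'\in\{0,1\}^c$. A point $x$ is then determined by $u$ and $z$.

\emph{The centers.} Put $e=\lfloor\frac12\log r\rfloor$ and $\nu=\lfloor t/2^e\rfloor-1$. Then $\nu\to\infty$, $\nu\le2\sqrt r$, and $(\nu+1)2^e=(1+o(1))r$ is at most $t$. Let $D\subseteq\F_2^\nu$ be as above, and put $h=|D|$, $\Gamma=\F_2^\nu\times\F_2^e$ and $\gamma=|\Gamma|$. Then
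\[
\gamma/h=(1+o(1))\,r,\qquad\gamma\le\sqrt r\,2^{2\sqrt r}.
\]
Choose a linear map $\pi\colon\F_2^t\to\Gamma$ that maps the $t$ unit vectors onto the set of the $(\nu+1)2^e$ pairs $(\alpha,\beta)$ with $|\alpha|\le1$. It is surjective. For $g\in\Gamma$ let $D_g=\pi^{-1}\big(g+(D\times\{0\})\big)$. Every $z$ belongs to exactly $h$ of these sets. Every $z$ also has a neighbor in each $D_g$. Indeed, by the covering property some pair $(\alpha,\beta)$ with $|\alpha|\le1$ moves $\pi(z)$ into $g+(D\times\{0\})$, and this pair is the image of a unit vector.

\emph{The units.} Put
\[
N=\Big\lfloor\frac{2^c}{2\gamma+h(s+1)}\Big\rfloor,\qquad H=Nh(s+1).
\]
Divide the levels $H,\dots,H+2N\gamma-1$ into pairs, indexed by $(g,l)\in\Gamma\times\{1,\dots,N\}$. The set $\Lcal$ has three parts.
\begin{enumerate}
\item For each $z_0$ there are $Nh$ indices $(g,l)$ with $z_0\in D_g$. Number them from $0$ to $Nh-1$, in a way that depends only on $\pi(z_0)$. For the index with number $b$, include the cell with center $z_0$, base level $b(s+1)$, and the two top levels belonging to that index.
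\item For each point $\xi$ of level at least $H+2N\gamma$, include $\frac12-\dist(x,\xi)$.
\item For each $\xi'\in\{0,1\}^c$ and $z_0\in D_0$, include $\frac32-\dist(z,z_0)-2\dist(x',\xi')$.
\end{enumerate}
This set is invariant under $\{0\}\times\ker\pi$, which has index $2^c\gamma=2^{O(\sqrt r)}$.

\emph{The span.} The functions of the third part are positive on the sets $\{x'=\xi',\ \dist(z,z_0)\le1\}$. These sets are affinely independent and cover $\{0,1\}^r$. Hence $Q_0\subseteq\Lambda(\Lcal)$.

The support of each $f_{z_0,J}$ is also affinely independent. So by Lemma~\ref{lem:cell}(a), a cell makes all points on its top levels with $\dist(z,z_0)=1$ available. Since every $z$ has a neighbor in every $D_g$, this covers the levels $H,\dots,H+2N\gamma-1$. The second part covers all higher levels. Lemma~\ref{lem:cell}(b), applied to the $Nh$ cells with center $z_0$, now shows that $\one[z=z_0,\ j\le u<H]$ is available for all $0\le j<H$. Taking differences gives all points below level $H$. Thus $Q_1\subseteq\Lambda(\Lcal)$.

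\emph{The count.} The first part has at most
\[
2s\,Nh\,2^t\le\frac{2s}{2\gamma/h+s+1}\,2^r=(1+o(1))\,\frac{2s}{2r+s}\,2^r
\]
elements. The second part concerns fewer than $2\gamma+h(s+1)\le\gamma(s+3)$ levels, so it has at most $2^{r-c}\gamma(s+3)=O(2^r/r)$ elements. The third part has $2^rh/\gamma=O(2^r/r)$ elements. Lemma~\ref{lem:sufficient} adds $2^{O(\sqrt r)}$ units. Since $2s/(2r+s)\ge s/(2r)$ and $s\to\infty$, the last three contributions are negligible.
\end{proof}

\section{Conclusion}

We determined how far the representation of mixtures in~\cite{MRA} can be improved for partitions into parallel faces. Up to $2^{\lfloor n/3\rfloor-1}$ components it cannot be improved at all. From $2^{n/3+2}$ components on it can, for large $n$, and Corollary~\ref{cor:law} gives the asymptotic size of the saving. The minimal size exceeds the parameter count by a factor that reaches $3/2$ at the transition. The same formula holds for the width of a network with one hidden layer of rectified linear units and an affine term that computes every function in $Q_1$. Indeed, the proof of Lemma~\ref{lem:necessary} allows output weights of either sign, and the proof of Lemma~\ref{lem:sufficient} produces such a network.

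Our results concern approximation to arbitrary accuracy, and they do not determine the size needed for a fixed Kullback-Leibler tolerance. We have not decided whether $m(r,s)=2^r-1$ for $2r-5\le s\le2r+2$, which affects at most three values of $r$ for each $n$. It also remains open whether some family of non-parallel faces requires $k-1$ hidden units for $k$ much larger than $2^{n/3}$.

\appendix
\section{Appendix}

Small RBMs for functions of the Hamming weight are known from~\cite{Martens,GHY}. We need the following piecewise linear version. It applies in particular to real multiples of parity functions on any subset of the variables.

\begin{lemma}\label{lem:parity}
Let $w=v_1+\dots+v_e$ with $e\le n$. Every function $\varphi(w)$ on $\{0,1\}^n$ is the sum of an affine function and at most $2n$ functions $\lambda_+$, where each $\lambda$ is affine and has no zero on $\{0,1\}^n$.
\end{lemma}

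\begin{proof}
Write $\Delta\varphi(j)=\varphi(j+1)-2\varphi(j)+\varphi(j-1)$ for $1\le j<e$, and put $\rho_i(w)=(w-i+\frac12)_+$ for $1\le i\le e$. Then $\Delta\big(\sum_i\eta_i\rho_i\big)(j)=(\eta_j+\eta_{j+1})/2$. Choose the $\eta_i$ recursively so that this equals $\Delta\varphi(j)$ for all $j$, and choose $N>0$ so that all $\eta_i+2N$ are positive. The functions $\varphi$ and $\sum_i(\eta_i+2N)\rho_i-Nw^2$ have the same second differences, so they differ by an affine function. Up to another affine function, $-w^2$ equals
\[
2\sum_{i=1}^e(1-v_i)(1+v_1+\dots+v_{i-1})=2\sum_{i=1}^e\big(1+v_1+\dots+v_{i-1}-(n+1)v_i\big)_+ .
\]
None of the $2e$ arguments of $(\cdot)_+$ vanishes on the cube, and the positive coefficients can be moved inside.
\end{proof}

The next lemma combines Macaulay's passage to leading monomials~\cite{Macaulay} with Sperner's double counting~\cite{Sperner}.

\begin{lemma}\label{lem:growth}
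The spaces of Section~\ref{sec:mixtures} have the following properties.
\begin{itemize}
\item[(a)] For $d\ge1$, the ratio $p_d/p_{d-1}$ is non-increasing in $d$ and at most $\max\{1,(r+1)/d\}$.
\item[(b)] Let $1\le d<s$, and let $V\subseteq Q_d$ be a subspace whose image in $Q_d/Q_{d-1}$ has dimension $a$. Then the image of $VY$ in $Q_{d+1}/Q_d$ has dimension at least $a(s-d)/(d+1)$.
\item[(c)] Let $U$ be a finite-dimensional vector space and $d_0\ge0$. For $d\ge d_0$, let $R_d\subseteq R_d'\subseteq U\otimes P_d$ be subspaces with $R_d'P_1\subseteq R_{d+1}$, where $P_1$ acts on the second factor. Then
\[
\sum_{d\ge d_0}\frac{\dim(R_d'/R_d)}{p_d}\le\dim U .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $d>r$ the ratio is $1$. For $d\le r$ it equals $1+\big(\sum_{j\ge1}\binom r{d-j}/\binom rd\big)^{-1}$. Each term of the sum is non-decreasing in $d$, by log-concavity of the binomial coefficients. The first term is $d/(r-d+1)$, which gives the bound.

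For (b) and (c), use the bases $\delta_j(x)\prod_{i\in I}y_i$ with $j\in K$, and $u_j\otimes\prod_{i\in I}x_i$ with $(u_j)$ a basis of $U$. Order the pairs $(I,j)$ first by $|I|$, then by $\sum_{i\in I}2^i$, and then by a fixed order on the indices $j$. The \emph{leading pair} of a non-zero vector is the largest pair with a non-zero coefficient. The dimension of a subspace is the number of its leading pairs.

Suppose that a vector has leading pair $(I,j)$ and that $l\notin I$. Its product with the $l$th variable then has leading pair $(I\cup\{l\},j)$. Indeed, terms already containing $l$ keep their degree, which is at most $|I|$, and the order among the other terms is preserved.

(b) The space $V$ has $a$ leading pairs of degree $d$. Each gives $s-d$ leading pairs of $VY$ of degree $d+1$, and each of these arises at most $d+1$ times.

(c) We first show that every subspace $R\subseteq U\otimes P_d$ satisfies
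\begin{equation}\label{eq:growth}
\frac{\dim(RP_1)}{p_{d+1}}\ge\frac{\dim R}{p_d}.
\end{equation}
For $d\ge r$ this follows from $R\subseteq RP_1$, so let $d<r$. Let $\phi_i\binom ri$ be the number of leading pairs of $R$ of degree $i\le d$, and put $\phi_{-1}=\phi_{d+1}=0$. By the double counting in (b) and the inclusion $R\subseteq RP_1$, the space $RP_1$ has at least $\max\{\phi_i,\phi_{i-1}\}\binom ri$ leading pairs of degree $i$, for $0\le i\le d+1$.

Put $\kappa=p_{d+1}/p_d$, $\eta_i=(\kappa-1)p_i$ and $\eta_{-1}=0$. By (a), $0\le\eta_{i-1}\le\binom ri$ for $0\le i\le d+1$. Hence
\[
\dim(RP_1)\ge\sum_{i=0}^{d+1}\Big[\Big(\binom ri-\eta_{i-1}\Big)\phi_i+\eta_{i-1}\phi_{i-1}\Big]
=\sum_{i=0}^d\Big(\binom ri+\eta_i-\eta_{i-1}\Big)\phi_i=\kappa\dim R,
\]
which is~\eqref{eq:growth}. Applying it to $R_d'$ gives
\[
\frac{\dim(R_d'/R_d)}{p_d}\le\frac{\dim R_{d+1}}{p_{d+1}}-\frac{\dim R_d}{p_d}.
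\]
The sum over $d$ telescopes, and $0\le\dim R_d/p_d\le\dim U$ for all $d$.
\end{proof}

\end{document}
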